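\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}[subsection]{Theorem}
\newtheorem{prop}[subsection]{Proposition}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{cor}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[subsection]{Definition}
\newtheorem{exam}[subsection]{Example}
\newtheorem{fact}[subsection]{Fact}
\newtheorem{remark}[subsection]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\II}{\mathrm{II}}
\newcommand{\oF}{\overline F}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Med}{Med}

\begin{document}

\title[Constrained quantization for singular distributions]{Constrained quantization coefficients for singular probability distributions}
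\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $V_n$ be the $n$th quadratic quantization error of a Borel probability measure $P$ on the Euclidean space $\R^k$, $k\ge2$, when the representative points are confined to a closed set $S$, and let $V_\infty=\lim V_n$. Pandey and Roychowdhury studied the asymptotics of $V_n-V_\infty$ for uniform distributions on segments and circles. We prove that $n^{2/(k-1)}(V_n-V_\infty)$ has a finite limit for every closed set $S$ if $P$ is carried by a Lipschitz image of $[0,1]^{k-1}$ or has compact support disjoint from $S$. The same holds for every $P$ with finite second moment if $S$ is a compact $C^2$ hypersurface. No density is assumed, and $P$ may charge the medial axis of $S$, where the nearest point is not unique. For a compact $C^2$ submanifold $S$ of dimension $m<k-1$, we prove that $n^{2/m}(V_n-V_\infty)$ converges if $P$ has finite second moment and does not charge the medial axis. An example with two segments in $\R^3$ shows that the last condition cannot be dropped. We decide when the limit is positive. When the medial axis has probability zero, we express the limit through the second fundamental form of $S$ and, if it is positive, find the limiting distribution of the optimal sets. The convergence results are proved for errors of every order $r>0$, with further hypotheses when $r<2$.
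\end{abstract}

\maketitle

\section{Introduction}

Quantization replaces a probability distribution by finitely many representative points and asks how small the resulting error can be (see \cite{GL}). In constrained quantization, introduced by Pandey and Roychowdhury \cite{PR}, the representatives must be taken from a prescribed set. Let $k\ge 2$, and give $\R^k$ the Euclidean norm $|\cdot|$ and distance $d$. Let $S\subseteq\R^k$ be nonempty and closed, let $0<r<\infty$, and let $P$ be a Borel probability measure with $\int|x|^r\,dP<\infty$. These assumptions are in force throughout. The \textit{$n$th constrained quantization error} is
\[
V_{n,r}=\inf\Big\{\int d(x,\alpha)^r\,dP(x):\ \alpha\subseteq S,\ 1\le\card\alpha\le n\Big\}.
\]
The infimum is attained \cite[Lemma 7]{Q}, and a minimizer is an \textit{optimal set of $n$-points}. Write
\[
\delta(x)=d(x,S),\qquad \Pi(x)=\{p\in S:|x-p|=\delta(x)\},\qquad \Med(S)=\{x:\card\Pi(x)\ge2\}.
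\]
The set $\Med(S)$ is the \textit{medial axis} of $S$. Outside it, $\pi(x)$ denotes the only element of $\Pi(x)$. By dominated convergence, $V_{n,r}$ decreases to $V_{\infty,r}=\int\delta^r\,dP$. Following \cite{PR}, the limits
\[
\lim_{n\to\infty}\frac{r\log n}{-\log(V_{n,r}-V_{\infty,r})}\qquad\text{and}\qquad \lim_{n\to\infty}n^{r/s}(V_{n,r}-V_{\infty,r}),
\]
when they exist, are the \textit{constrained quantization dimension} and the \textit{$s$-dimensional constrained quantization coefficient}. We omit the subscript $r$ when $r=2$.

\subsection{Motivation and Work Done}
The main theorems of \cite{PR} concern $k=r=2$, with $P$ uniform on a segment or a circle and $S$ a segment or a concentric circle. There the coefficient is read off from a closed formula for $V_n$. That paper asks how the dimension and the curvature of $S$ govern these invariants in general. All of its distributions are singular in the plane. A singular distribution can be concentrated on the medial axis or on the focal set of $S$, so these sets cannot be discarded as null sets in a general answer.

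We work under two hypotheses. To state the first, consider the half-open dyadic cubes $\Delta$, with side lengths $\ell(\Delta)$. The maximal ones with $\ell(\Delta)\le\max\{1,d(0,\Delta)\}$ partition $\R^k$, and we call them \textit{top cubes}. Let $\mathcal D$ consist of the top cubes and of their dyadic subcubes with $d(\Delta,S)<\diam\Delta$. Given an integer $m\ge1$, put $\gamma=m/(m+2)$.

\begin{itemize}
\item[(H1)] $m=k-1$, the closed set $S$ is arbitrary, and $P=P_1+P_2$ is a sum of two measures. The first satisfies
\[
P_1(S)=0\qquad\text{and}\qquad \sum_{\Delta\in\mathcal D}\big(P_1(\Delta)\,\ell(\Delta)^r\big)^{\gamma}<\infty .
\]
Either $P_2=0$, or $r\ge2$ and $P_2$ is carried by a Lipschitz image $\Gamma$ of $[0,1]^m$.
\item[(H2)] $S$ is a compact $C^2$ submanifold of dimension $1\le m\le k-1$, with or without boundary. If $r<2$, then $\int\delta^{r-2}\,dP<\infty$. If $m<k-1$, then $P(\Med(S))=0$.
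\end{itemize}
The sum in (H1) has finitely many nonzero terms if $P_1$ has compact support disjoint from $S$. For $r\ge2$, (H1) includes every distribution on a rectifiable plane curve with every closed constraint, and (H2) includes every distribution with a compact $C^2$ hypersurface as constraint.

\begin{theorem}\label{main}
Under \textup{(H1)} or \textup{(H2)}, the limit
\[
Q=\lim_{n\to\infty}n^{2/m}\,(V_{n,r}-V_{\infty,r})
\]
exists and is finite.
\end{theorem}

To describe $Q$, we use a set $A\subseteq S$ on which $S$ has an $m$-dimensional tangent space $T_p$ and a second fundamental form $\II_p$ (Lemma~\ref{regular}). Under (H2) it is almost all of $S$ for the Hausdorff measure $\HH^m$. Under (H1) it is almost all of $S^*\cup(S\cap\Gamma)$, where $S^*=\bigcup_{x\notin S}\Pi(x)$. For $p\in A\cap\Pi(x)$, define a quadratic form on $T_p$ by
\[
q_{x,p}(v)=\omega(x)\big(|v|^2-(x-p)\cdot\II_p(v,v)\big),\qquad \omega(x)=\tfrac r2\,\delta(x)^{r-2}.
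\]
Here $\omega\equiv1$ if $r=2$, and only $x\notin S$ is considered if $r<2$.

Let $\lambda$ be a finite measure on the quadratic forms of an $m$-dimensional Euclidean space. If $\lambda$ is carried by a compact set of positive definite forms, put
\begin{equation}\label{defG}
G(\lambda)=\inf_{D,\alpha}\Big(\frac{\card\alpha}{|D|}\Big)^{2/m}\frac1{|D|}\int_D\int\min_{a\in\alpha}q(y-a)\,d\lambda(q)\,dy,
\end{equation}
where $D$ runs over the parallelepipeds of volume $|D|>0$ and $\alpha$ over the nonempty finite sets. In general, $G(\lambda)$ is the supremum of $G$ over the restrictions of $\lambda$ to such compact sets.

Suppose that $P(\Med(S))=0$. Let $f$ be the density, with respect to $\HH^m$ on $A$, of the absolutely continuous part of the image measure $\pi_*P$. Let $\lambda_p$ be $f(p)$ times the conditional law of $q_{x,p}$ given $\pi(x)=p$.

\begin{theorem}\label{value}
Assume \textup{(H1)} or \textup{(H2)}.
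\begin{enumerate}
\item $Q=0$ if and only if there is a Borel set $N\subseteq S$ with $\HH^m(N)=0$ such that $P$-almost every $x$ has either a nearest point in $N$, or a nearest point $p\in A$ for which $q_{x,p}$ is degenerate.
\item If $P(\Med(S))=0$, then
\[
Q=\Big(\int_A G(\lambda_p)^{\frac m{m+2}}\,d\HH^m(p)\Big)^{\frac{m+2}m}.
\]
\item If $P(\Med(S))=0$ and $Q>0$, then for any optimal sets of $n$-points $\alpha_n$, the measures giving mass $1/n$ to each element of $\alpha_n$ converge weakly to the probability measure on $A$ with density proportional to $G(\lambda_p)^{m/(m+2)}$.
\end{enumerate}
\end{theorem}

The condition on the medial axis in (H2) cannot simply be removed.

\begin{theorem}\label{counter}
There are a union $S$ of two disjoint segments in $\R^3$ and a probability measure $P$, with compact support disjoint from $S$, such that
\[
0<\liminf_{n\to\infty}n^2(V_n-V_\infty)<\limsup_{n\to\infty}n^2(V_n-V_\infty)<\infty .
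\]
\end{theorem}

The difference between the two situations is combinatorial. A point of the medial axis can be served from several distant parts of $S$, so the best positions of the representatives in those parts depend on each other. In codimension one, a point of $A$ has only two normal rays. Apart from a negligible set, the dependence therefore runs along chains, which can be cut into finite pieces at a small cost. In higher codimension a point can be tied to a continuum of others, and the ties can look different at different scales.

\subsection{Relation to earlier work on quantization and convex approximation}
Without a constraint, the exact asymptotics are given by the theorem of Zador \cite{Z}, Bucklew and Wise \cite{BW}, and Graf and Luschgy \cite{GL}. There are versions for manifolds \cite{Gr}, rectifiable measures \cite{Ay} and Bregman divergences \cite{BP}. With constraints, further special distributions are treated in \cite{Bi,PR2}. The closest general work is that of Qian \cite{Q}, for compactly supported measures. It bounds $V_{n,r}-V_{\infty,r}$ above, and under a growth condition below, by ordinary quantization errors of projected measures. It obtains dimension bounds, lower estimates of Zador type, and matching orders in examples. Our results concern the existence and the value of the limit. Example~\ref{parallel} shows that, when the medial axis has positive probability, this value need not come from any choice of a nearest-point projection.

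For $r=2$, the difference $V_n-V_\infty$ is an $L^1(P)$ error in approximating the convex function $|x|^2-\delta(x)^2$ by a maximum of $n$ supporting affine functions. The problem is thus related to asymptotic approximation of convex bodies and functions \cite{MV,Bo,Ba}.

Several of our tools are borrowed. The net in Lemma~\ref{cube}(1) is that of Dudley \cite{Du} and Bronshtein and Ivanov \cite{BI}. Second-order rectifiability of $S^*$ is known, see Menne and Santilli \cite{MS}; we prove the one-sided version that we need. Penalizing the size of a quantizer is the Lagrangian method of \cite{GLL}. Proposition~\ref{negl}(2) is an analogue of quantizability in \cite{Ay}. Section~\ref{model} follows the classical passage from cubes to densities \cite{GL}, and the cutting of chains is the marker argument behind Rokhlin's lemma.

\subsection{Delineation}
Section~\ref{prelim} collects the tools and constructs $A$. Section~\ref{upper} gives upper bounds and finds the parts of $P$ that do not affect $Q$. Section~\ref{model} solves a flat model problem. Theorems~\ref{main} and~\ref{value} are proved in Section~\ref{proofs}, and Theorem~\ref{counter} in Section~\ref{segments}. Section~\ref{dims} returns to the distributions of \cite{PR}, and Section~\ref{future} lists questions that remain open.

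\section{Preliminaries}\label{prelim}

A \textit{null} subset of $S$ is one of $\HH^m$-measure zero, and $C$ denotes a constant that may change from line to line. For $a\in S$ put
\[
e(x,a)=|x-a|^2-\delta(x)^2,\qquad c(x,a)=|x-a|^r-\delta(x)^r,
\]
and let $e(x,\alpha)$ and $c(x,\alpha)$ be the minima over $a\in\alpha$. If $p\in\Pi(x)$ and $p'\in\Pi(x')$, then
\begin{align}
e(x,a)&=|a-p|^2-2(x-p)\cdot(a-p),\label{id1}\\
e(x,p')+e(x',p)&=2(x-x')\cdot(p-p').\label{id2}
\end{align}
Let $\Omega=\R^k$ if $r\ge2$, and $\Omega=\R^k\setminus S$ if $r<2$. Both hypotheses give $P(\Omega)=1$. For fixed $x\in\Omega$,
\begin{equation}\label{ce}
c(x,a)=(\omega(x)+o(1))\,e(x,a)\qquad\text{as }e(x,a)\to0 .
\end{equation}

For a measure $\mu\le P$, let $E_n(\mu)$ be the infimum of $\int c(x,\alpha)\,d\mu$ over $\alpha\subseteq S$ with $1\le\card\alpha\le n$. Thus $E_n(P)=V_{n,r}-V_{\infty,r}$. For $h>0$ put
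\[
F_h(\mu)=\inf_{n\ge1}\big(nh^m+h^{-2}E_n(\mu)\big),\qquad \oF(\mu)=\limsup_{h\to0}F_h(\mu).
\]
Taking unions of finite sets gives
\begin{equation}\label{subadd}
F_h(\mu)\le F_h(\mu+\mu')\le F_h(\mu)+F_h(\mu').
\end{equation}
Let $\kappa=\min_{t>0}(t+t^{-2/m})$. By scaling, $\inf_{t>0}(t+ut^{-2/m})=\kappa u^\gamma$ for $u\ge0$.

\begin{lemma}\label{tauber}
If $F_h(\mu)\to F<\infty$ as $h\to0$, then $n^{2/m}E_n(\mu)\to(F/\kappa)^{1/\gamma}$.
\end{lemma}

\begin{proof}
Put $u=(F/\kappa)^{1/\gamma}$. For $t>0$ and $h=(t/n)^{1/m}$ we have $F_h\le t+t^{-2/m}n^{2/m}E_n$. Hence
\[
\liminf_n n^{2/m}E_n\ge\sup_{t>0}t^{2/m}(F-t)=u .
\]
Let $n(h)$ attain the infimum defining $F_h$, and let $t_h=n(h)h^m$.

Suppose that $F>0$. Then every $E_n$ is positive, so $n(h)\to\infty$ and $F_h\ge t_h+(u-o(1))t_h^{-2/m}$. It follows that $t_h$ tends to the unique minimizer $t_*$ of $t+ut^{-2/m}$, and that $h^{-2}E_{n(h)}\to ut_*^{-2/m}$. Fix $t>t_*$ and take $h=(t/n)^{1/m}$. For large $n$ we have $n(h)\le n$, so
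\[
n^{2/m}E_n\le t^{2/m}h^{-2}E_{n(h)}\longrightarrow u\,(t/t_*)^{2/m}.
\]
Let $t\downarrow t_*$. If $F=0$, then $t_h$ and $h^{-2}E_{n(h)}$ tend to zero, and the same inequality with $t=1$ applies.
\end{proof}

\begin{fact}\label{facts}
We use the following published results.
\begin{enumerate}
\item[(a)] A convex function on $\R^m$ has a second-order Taylor expansion almost everywhere (Alexandrov; see \cite{ACH}). It agrees with a $C^2$ function outside a set of arbitrarily small measure (apply \cite{ADH} after adding $|x|^2$).
\item[(b)] For a convex function $u$ on $\R^k$, the set where $\dim\partial u\ge j$ is covered by countably many Lipschitz images of $\R^{k-j}$ \cite{Za}.
\item[(c)] A Lipschitz map on $\R^m$ agrees with a $C^1$ map outside a set of arbitrarily small measure. Its image is covered, up to an $\HH^m$-null set, by countably many $m$-dimensional $C^1$ submanifolds \cite[3.1.16, 3.2.29]{F}.
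\item[(d)] A compact $\HH^m$-null subset of a Lipschitz image of a bounded subset of $\R^m$ has zero $m$-dimensional Minkowski content \cite[3.2.39]{F}. It therefore has $\eps$-nets with $o(\eps^{-m})$ elements.
\item[(e)] A locally finite Borel graph has a Borel maximal independent set \cite[Section 4]{KST}.
\end{enumerate}
We also use the standard theorems on measurable selection and on Borel sets with countable sections \cite[Section 18]{K}. Measures are completed, so analytic sets are measurable.
\end{fact}

\begin{lemma}\label{regular}
Assume \textup{(H1)} or \textup{(H2)}. There are countably many $m$-dimensional $C^1$ submanifolds $M_i$, disjoint compact sets $A_i\subseteq S\cap M_i$, and symmetric bilinear maps $\II_p$ from $T_p=T_pM_i$ to $T_p^\perp$, continuous in $p\in A_i$, with the following properties. Put $A=\bigcup A_i$.
\begin{enumerate}
\item There is a null Borel set $N_0$ such that $\Pi(x)\subseteq A\cup N_0$ for $P$-almost every $x$.
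\item Every $p\in A_i$ is a density point of $S\cap M_i$ in $M_i$.
\item Let $x\in\Omega$ and $p\in A_i\cap\Pi(x)$. Then $x-p\perp T_p$. If $\tau$ is the orthogonal projection onto $T_p$ and $w=a-p\to0$, then
\begin{align}
c(x,a)&\ge q_{x,p}(\tau w)+\omega(x)|w-\tau w|^2-o(|w|^2) &&(a\in S),\label{lower}\\
c(x,a)&= q_{x,p}(\tau w)+o(|w|^2) &&(a\in S\cap M_i).\label{equal}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
Under (H2), take $M_i=S\setminus\partial S$ with its second fundamental form, and let the $A_i$ exhaust almost all of $S$. Taylor's formula, \eqref{id1} and \eqref{ce} give (3).

Assume (H1), and note that $S^*$ is $\sigma$-compact. For a rational point $z$ and an integer $j\ge1$, consider the open balls of radius at most $j$ that contain $B(z,1/j)$ and miss $S$, if there are any. Each has the form $\{z+tu:|u|=1,\ 0\le t<\rho_B(u)\}$, and the functions $\rho_B$ are uniformly bounded in $C^2$ on the unit sphere. Hence $\rho=\sup_B\rho_B$ is, in local coordinates, a convex function minus a quadratic one. Moreover,
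\[
S\subseteq\{z+tu:|u|=1,\ t\ge\rho(u)\}.
\]
By Fact~\ref{facts}(a), there are countably many positive $C^2$ functions $\rho_l$, on open subsets of the sphere, such that for almost every $u$ and some $l$,
\[
\rho(u')=\rho_l(u')+o(|u'-u|^2)\qquad(u'\to u).
\]
Indeed, this holds when $\rho$ has a second-order expansion at $u$ and $u$ is a density point of $\{\rho=\rho_l\}$. Let $\mathcal M$ be the countable family of the hypersurfaces $\{z+\rho_l(u)u\}$, for all $z,j,l$.

If $x\notin S$ and $p\in\Pi(x)$, then $B(x,\delta(x))$ is one of the balls considered for some $(z,j)$, and $p$ lies on the corresponding Lipschitz hypersurface $\{z+\rho(u)u\}$. Consequently, almost every $p\in S^*$ has the following two properties.
\begin{itemize}
\item For every $x\notin S$ with $p\in\Pi(x)$, there are $z\in B(x,\delta(x))$ and $M\in\mathcal M$ through $p$ such that the points $a\in S$ near $p$ lie, up to $o(|a-p|^2)$, on the side of $M$ away from $z$.
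\item If $M,M'\in\mathcal M$ contain $p$, then $p$ is a density point in $M$ of both $S\cap M$ and $M\cap M'$.
\end{itemize}
By the second property, all members of $\mathcal M$ through $p$ have the same tangent space $T_p$ and the same second fundamental form $\II_p$. It also gives $x-p\perp T_p$, because $p$ minimizes $|x-\cdot|$ on $S\cap M$. Since $(z-p)\cdot(x-p)>0$, the first property now says that
\[
(x-p)\cdot w\le\tfrac12(x-p)\cdot\II_p(\tau w,\tau w)+o(|w|^2)\qquad(a\in S).
\]
Equality holds up to $o(|w|^2)$ on each member of $\mathcal M$ through $p$. With \eqref{id1} and \eqref{ce}, this proves \eqref{lower} and \eqref{equal}. For $x=p$ they are immediate.

If $P_2\ne0$, cover almost all of $(S\cap\Gamma)\setminus S^*$ by $C^1$ submanifolds, keep the density points, and put $\II_p=0$ there. Such a point $p$ is nearest only to $x=p$, so (3) is again immediate. Finally, divide the retained points into disjoint Borel sets, each contained in one manifold, and exhaust these up to null sets by disjoint compact sets. Property (1) holds because $P$-almost every point of $S$ lies in $\Gamma$.
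\end{proof}

Since $c\ge0$, property (2) and \eqref{equal} show that $q_{x,p}$ is positive semidefinite.

\section{Upper bounds and negligible parts of the distribution}\label{upper}

\begin{defi}
For a compact set $K\subseteq\Omega$, consider the least cardinality of a set $\beta\subseteq S$ with $c(x,\beta)\le\eps^2$ for all $x\in K$. We call $K$ \textit{tame} if this number is $O(\eps^{-m})$ as $\eps\to0$, and \textit{thin} if it is $o(\eps^{-m})$. A measurable set $Y$ is \textit{negligible} if $\oF(P|_Y)=0$. For $N\subseteq S$, put $\Omega_N=\{x\in\Omega:\Pi(x)\cap N\ne\emptyset\}$.
\end{defi}

If $\mu$ is carried by a tame set $K$, the choice $\eps=sh$ gives
\begin{equation}\label{tame}
\oF(\mu)\le C_Ks^{-m}+s^2\mu(K)\qquad\text{for all }s>0 .
\end{equation}
For a thin set the first term disappears, so thin sets are negligible.

\begin{lemma}\label{cube}
Let $m=k-1$, and let $\Delta$ be a closed cube of side $\ell$ with $\diam\Delta\le d(\Delta,S)\le\Lambda\ell$.
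\begin{enumerate}
\item For every $n\ge1$ there is $\beta\subseteq S$ with $\card\beta\le n$ and $c(x,\beta)\le C\ell^rn^{-2/m}$ on $\Delta$, where $C$ depends only on $k,r,\Lambda$.
\item If $N\subseteq S$ is compact and null, then $\Delta\cap\Omega_N$ is thin.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\Delta$ we have $c\le C\ell^{r-2}e$ whenever $e\le\ell^2$, so we may work with $e$. Let $x\in\Delta$ and $p\in\Pi(x)$. The segment $[p,x]$ meets $\partial\Delta$ at a point $z=p+s(x-p)$ with $s\ge\frac12$, and $p\in\Pi(z)$. By \eqref{id1},
\[
e(z,a)=s\,e(x,a)+(1-s)|a-p|^2\ge\tfrac12e(x,a).
\]
It is therefore enough to treat one face $\Sigma$ of $\Delta$. Choose coordinates with $\Sigma\subseteq\R^m\times\{0\}$, and let a bar denote projection to $\R^m$. Let $Z$ be the compact set of pairs $(z,p)$ with $z\in\Sigma$ and $p\in\Pi(z)$. In part (2), require also $p\in N$.

For $0<\eps\le\ell$, take a maximal family $(z_i,p_i)$, $1\le i\le n_\eps$, in $Z$ such that
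\begin{equation}\label{sep}
(z_i-z_j)\cdot(\bar p_i-\bar p_j)>\eps^2/4\qquad(i\ne j).
\end{equation}
By maximality and \eqref{id2}, every $(z,p)\in Z$ satisfies $e(z,p_i)\le\eps^2/2$ for some $i$. Since $|u+v|^2\ge4u\cdot v$, the points $w_i=z_i+\bar p_i$ are $\eps$-separated. They lie in a ball of $\R^m$ of radius $C\ell$, so $n_\eps\le C(\ell/\eps)^m$. This proves (1) for $n$ larger than a constant. For smaller $n$, a single point suffices.

For (2), the function $u(z)=\sup_{a\in S}(z\cdot\bar a-|a|^2/2)$ is finite and convex on $\R^m$, and $\bar p\in\partial u(z)$ for $(z,p)\in Z$. Its Moreau envelope $\tilde u(w)=\min_z(u(z)+|w-z|^2/2)$ is convex, has a $1$-Lipschitz gradient, and satisfies $\nabla\tilde u(z+\bar p)=\bar p$. So $\nabla\tilde u$ maps the compact set $W=\{z+\bar p:(z,p)\in Z\}$ into the Lebesgue null set $\bar N$. By Rademacher's theorem and the area formula, at almost every $w\in W$ the map $\nabla\tilde u$ has a symmetric derivative $H$ with $0\le H\le I$ and $\det H=0$.

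Fix such a $w$ and $L\ge1$. If $w_i,w_j\in B(w,L\eps)$, the left side of \eqref{sep} equals
\[
(w_i-w_j)\cdot(H-H^2)(w_i-w_j)+o(\eps^2).
\]
The matrix $H-H^2$ is at most $I/4$ and has a nonzero kernel vector. For small $\eps$, the projections of these $w_i$ along that vector are therefore $\eps/2$-separated. Thus the number $n_\eps(w)$ of points $w_i$ in $B(w,L\eps)$ is eventually at most $CL^{m-1}$.

For every $w\in\R^m$ we have $n_\eps(w)\le CL^m$, and $n_\eps(w)=0$ if $d(w,W)\ge L\eps$. Fatou's lemma gives
\[
\limsup_{\eps\to0}n_\eps\,|B(0,L\eps)|=\limsup_{\eps\to0}\int n_\eps(w)\,dw\le CL^{m-1}|W| .
\]
Dividing by $L^m$ and letting $L\to\infty$, we get $n_\eps=o(\eps^{-m})$.
\end{proof}

\begin{prop}\label{negl}
Assume \textup{(H1)} or \textup{(H2)}.
\begin{enumerate}
\item $P$ is carried by a countable union of tame sets.
\item $\oF(P)<\infty$, and $\oF(P|_Y)\to0$ as $P(Y)\to0$.
\item $\Omega_N$ is negligible for every null Borel set $N\subseteq S$.
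\item The set $\Omega_{\deg}$ of those $x\in\Omega$ for which $q_{x,p}$ is degenerate for some $p\in A\cap\Pi(x)$ is negligible.
\end{enumerate}
\end{prop}

\begin{proof}
\textit{Parts (1) and (2) under \textup{(H2)}.} Let $p\in\Pi(x)$. If $p\notin\partial S$, then $x-p$ is normal to $S$; otherwise it is normal to $\partial S$. By compactness and \eqref{id1},
\begin{equation}\label{smooth}
e(x,a)\le C(1+\delta(x))|a-p|^2
\end{equation}
for all $a\in S$ in the first case, and for all $a\in\partial S$ in the second. For $\eps\le1$, let $\beta$ be the union of $\eps$-nets of $S$ and of $\partial S$. Then $\card\beta\le C\eps^{-m}$. The mean value theorem gives $c(x,\beta)\le b(x)\eps^2$, where $b=C(1+\delta)^{r-1}$ if $r\ge2$, and $b=C\delta^{r-2}(1+\delta)$ if $r<2$. The function $b$ is $P$-integrable and locally bounded on $\Omega$. So every compact subset of $\Omega$ is tame, and $\oF(P|_Y)\le Cs^{-m}+s^2\int_Yb\,dP$ for all $s>0$. This gives (1) and (2).

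\textit{Parts (1) and (2) under \textup{(H1)}.} The Whitney cubes of $\R^k\setminus S$ are the maximal dyadic cubes with $d(\Delta,S)\ge\diam\Delta$. They satisfy $d(\Delta,S)\le4\diam\Delta$, so their closures are tame by Lemma~\ref{cube}.

We show that $\Gamma$ is tame when $r\ge2$. The enlarged Whitney cubes $\frac32\Delta$ have bounded overlap. Those $\Delta$ that meet $\Gamma$ have bounded size, and for each of them the preimage of $\frac32\Delta$ in $[0,1]^m$ has measure at least $\ell(\Delta)^m/C$. Hence $\sum\ell(\Delta)^m<\infty$ over these cubes. Choose an $\eps$-net of $\Gamma\cap\{\delta\le\eps\}$ with $O(\eps^{-m})$ elements, and take a nearest point in $S$ for each element. This gives $c\le(2\eps)^r$ on that set. The rest of $\Gamma$ lies in Whitney cubes of side $\ell\ge\eps/C$. In each of them, Lemma~\ref{cube} gives $c\le C\eps^2$ with $C(\ell/\eps)^m$ points. Thus $\Gamma$ is tame. This proves (1), and by \eqref{tame} it proves (2) for $P_2$.

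For $P_1$ it is enough, by dominated convergence, to prove that
\begin{equation}\label{dyadic}
F_h(\mu)\le h^m+C\sum_{\Delta\in\mathcal D}s_\Delta^\gamma,\qquad s_\Delta=\mu(\Delta)\ell(\Delta)^r,\quad \mu\le P_1 .
\end{equation}
Form a forest by starting from the top cubes and subdividing a cube whenever $d(\Delta,S)<\diam\Delta$. The sum of $s_\Delta^\gamma$ over the forest is at most $1+2^k$ times the sum over $\mathcal D$. On a top cube we have $1+|x|\le C\ell(\Delta)$. Therefore every cube of the forest has $d(\Delta,S)\le C\ell(\Delta)$, and Lemma~\ref{cube} applies to the leaves.

Call a cube of the forest heavy if $s_\Delta\ge h^{m+2}$. Let $\alpha$ consist of one fixed point of $S$, one point of $S$ within $\diam\Delta$ of each heavy subdivided cube $\Delta$, and the at most $\lceil s_\Delta^\gamma h^{-m}\rceil$ points given by Lemma~\ref{cube} for each heavy leaf. Each heavy cube contributes at most $2s_\Delta^\gamma$ to $h^m\card\alpha$. Each heavy leaf contributes at most $Cs_\Delta^{1-2\gamma/m}=Cs_\Delta^\gamma$ to $h^{-2}\int c(x,\alpha)\,d\mu$. Every other point lies in a first cube $\Delta$ that is not heavy. This cube is a top cube or has a heavy parent, so $c(x,\alpha)\le C\ell(\Delta)^r$ on it. It contributes at most $Ch^{-2}s_\Delta\le Cs_\Delta^\gamma$. This proves \eqref{dyadic}.

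By (2) and \eqref{subadd}, countable unions of negligible sets are negligible. Also, a set is negligible if it has negligible subsets of measure arbitrarily close to its own.

\textit{Part (3).} Select a nearest point in $N$ measurably on $\Omega_N$, and apply Lusin's theorem. This reduces the claim to a compact null set $N$ and a compact set $K\subseteq\Omega_N$. Under (H2), $K$ is thin by \eqref{smooth} and Fact~\ref{facts}(d), using nets of $N$ and $\partial S$. Under (H1), we may assume that $K$ lies in a Whitney cube, or that $r\ge2$ and $K\subseteq S\cap\Gamma$. In the first case $K$ is thin by Lemma~\ref{cube}(2). In the second, $K\subseteq N\cap\Gamma$, and $K$ is thin by Fact~\ref{facts}(d).

\textit{Part (4).} It suffices to treat a tame set $K$ each of whose points $x$ has a degenerate form $q_{x,p}$ with $p$ in one fixed $A_i$. We may assume that $K$ is nonempty. Let $O$ be a neighborhood of $A_i$ in $M_i$ of finite $\HH^m$-measure. For $\eta>0$, the set $\{q_{x,p}<\eta\}\subseteq T_p$ has infinite volume. By Lemma~\ref{regular}(2) and \eqref{equal},
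\[
h^{-m}\,\HH^m\{a\in S\cap O:c(x,a)\le\eta h^2\}\longrightarrow\infty\qquad(h\to0).
\]
Fix $\eps>0$, and let $\alpha_h$ consist of $\lceil\eps h^{-m}\rceil$ independent uniform points of $S\cap O$. Then $h^{-2}c(x,\alpha_h)\to0$ in probability for each $x\in K$. Add $C_K(sh)^{-m}$ points that make $h^{-2}c\le s^2$ on $K$. Taking expectations and using bounded convergence, we get $\oF(P|_K)\le\eps+C_Ks^{-m}$. Let $\eps\to0$ and $s\to\infty$.
\end{proof}

\section{Constrained quantization when the optimal elements lie on several copies of $\R^m$}\label{model}

Fix an integer $J\ge1$ and a number $b\ge1$. A \textit{profile} $\theta=(q_j)_{j\in I}$ is a family of quadratic forms on $\R^m$, indexed by a nonempty set $I\subseteq\{1,\dots,J\}$, with $b^{-1}|v|^2\le q_j(v)\le b|v|^2$. The profiles form a compact space $\Theta$. A \textit{labelled set} is a family $\alpha=(\alpha_1,\dots,\alpha_J)$ of finite, possibly empty, subsets of $\R^m$. Put
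\[
\card\alpha=\sum_j\card\alpha_j,\qquad \theta(y,\alpha)=\min_{j\in I}\ \min_{a\in\alpha_j}q_j(y-a),
\]
with $\min\emptyset=\infty$. Thus a point with profile $\theta$ may use any of the copies of $\R^m$ listed in $I$.

Let $0<R\le\infty$. For a finite measure $\nu$ of bounded support on $\R^m\times\Theta$ and a finite measure $\lambda$ on $\Theta$, define
\begin{align*}
\Phi_h^R(\nu)&=\inf_\alpha\Big(h^m\card\alpha+\int\min\{R,\,h^{-2}\theta(y,\alpha)\}\,d\nu(y,\theta)\Big),\\
g^R(\lambda)&=\inf_D\,|D|^{-1}\,\Phi_1^R(dy|_D\otimes\lambda),\qquad g=g^\infty .
\end{align*}
Here $D$ runs over the parallelepipeds. The infima may be taken over countable families, so $g^R$ is measurable. If $J=1$, optimizing over the dilations of $(D,\alpha)$ gives
\begin{equation}\label{gG}
g(\lambda)=\kappa\,G(\lambda)^\gamma .
\end{equation}

\begin{lemma}\label{gprop}
For every cube $D$ and every $0<R\le\infty$, we have $\Phi_h^R(dy|_D\otimes\lambda)\to|D|\,g^R(\lambda)$ as $h\to0$. The function $g$ is monotone and subadditive, and it is positive for $\lambda\ne0$. With $C=C(m,J,b)$,
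\[
g(\lambda)\le C\lambda(\Theta)^\gamma,\qquad g^R\le g\le g^R+CR^{-m/2}.
\]
\end{lemma}

\begin{proof}
By scaling, $\Phi_h^R(dy|_D\otimes\lambda)=h^m\Phi_1^R(dy|_{D/h}\otimes\lambda)\ge|D|\,g^R(\lambda)$. Conversely, $D/h$ is covered by $(1+o(1))|D/h|/|D'|$ translates of any given parallelepiped $D'$. Translating a labelled set for $D'$ gives the opposite inequality in the limit.

Monotonicity is clear, and subadditivity follows from the limit by taking unions. A grid of mesh $sh$ carrying all the labels gives $g\le C(s^{-m}+s^2\lambda(\Theta))$ for all $s>0$. Adding such a grid, with $s$ a small multiple of $\sqrt R$, to any labelled set makes the truncation inactive. This gives $g\le g^R+CR^{-m/2}$. Finally, at least half of $D$ is at distance at least $C^{-1}(|D|/\card\alpha)^{1/m}$ from $\bigcup_j\alpha_j$. Hence $g(\lambda)\ge\inf_t(t+C^{-1}\lambda(\Theta)t^{-2/m})$, which is positive for $\lambda\neq0$.
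\end{proof}

\begin{prop}\label{flat}
Write $\nu=dy\,\lambda_y(d\theta)+\nu^s$, where the $\R^m$-marginal of $\nu^s$ is singular with respect to Lebesgue measure. For $R<\infty$,
\[
\lim_{h\to0}\Phi_h^R(\nu)=\int_{\R^m}g^R(\lambda_y)\,dy .
\]
\end{prop}

\begin{proof}
Suppose first that $\nu=\sum_i dy|_{D_i}\otimes\lambda_i$, with finitely many disjoint closed cubes $D_i$. An element of $\alpha$ affects the integrand only within distance $h\sqrt{bR}$ of itself. So $\Phi_h^R$ is additive over the cubes for small $h$, and Lemma~\ref{gprop} gives the claim.

Next, suppose that only finitely many profiles occur. Both $\Phi_h^R$ and $g^R$ are $R$-Lipschitz for the total variation norm. Approximating each of the finitely many densities in $L^1$ by step functions on disjoint closed cubes proves the claim when $\nu^s=0$. For the singular part, fix $\eps>0$ and take a compact Lebesgue null set carrying all but $\eps$ of the marginal of $\nu^s$. It has an $\eps h$-net with $o(h^{-m})$ elements. Using this net with all the labels gives
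\[
\limsup_{h\to0}\Phi_h^R(\nu^s)\le R\eps+b\eps^2\|\nu\| .
\]
Thus $\Phi_h^R(\nu^s)\to0$. Since $\Phi_h^R$ is monotone and subadditive, $\nu^s$ does not affect the limit.

In general, choose a Borel map from $\Theta$ to a finite subset of $\Theta$ that preserves $I$ and changes each form by a factor between $(1+\eps)^{-1}$ and $1+\eps$. The truncated integrand changes by at most $\eps R$. Hence $\Phi_h^R(\nu)$ and $\int g^R(\lambda_y)\,dy$ each change by at most $\eps R\|\nu\|$. Let $\eps\to0$.
\end{proof}

\section{Constrained quantization when the constraint is a closed set or a submanifold}\label{proofs}

In this section (H1) or (H2) is assumed.

\begin{defi}\label{charted}
A tame set $K$ is \textit{charted} if there are disjoint compact sets $C_j\subseteq A_{i_j}$, $1\le j\le J$, and $C^1$ charts $\varphi_j:O_j\to\R^m$ of $M_{i_j}$ with $C_j\subseteq O_j$, such that the following hold for some $b\ge1$ and every $x\in K$.
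\begin{enumerate}
\item $\Pi(x)\subseteq\bigcup_jC_j$, and all nearest points have the same coordinate: there is $y(x)\in\R^m$ with $\varphi_j(p)=y(x)$ for all $j$ and all $p\in\Pi(x)\cap C_j$.
\item For these $j$ and $p$, the forms $q_j=q_{x,p}\circ D\varphi_j(p)^{-1}$ lie between $b^{-1}|v|^2$ and $b|v|^2$.
\end{enumerate}
The forms in (2) make up a profile $\theta_x$. We let $\nu_K$ be the image of $P|_K$ under $x\mapsto(y(x),\theta_x)$.
\end{defi}

\begin{prop}\label{transfer}
If $K$ is charted, then $F_h(P|_K)\to\int g(\lambda_y)\,dy$ as $h\to0$, where $\lambda_y$ is obtained from $\nu_K$ as in Proposition~\ref{flat}.
\end{prop}

\begin{proof}
For $R<\infty$, let $F_h^R$ be the infimum of
\[
h^m\card\alpha+\int_K\min\{R,\,h^{-2}c(x,\alpha)\}\,dP
\]
over finite sets $\alpha\subseteq S$. Since $K$ is tame, $F_h^R\le F_h(P|_K)\le F_h^R+C_KR^{-m/2}$ for small $h$. By Lemma~\ref{gprop} and Proposition~\ref{flat}, it is enough to prove that $F_h^R-\Phi_h^R(\nu_K)\to0$ for each $R$. Below, the error terms depend on $x$ and $R$ but not on the finite sets.

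Choose disjoint neighborhoods $U_j$ of the $C_j$ in $\R^k$, so small that every $a\in U_j$ has a nearest point $a^*$ in $O_j$. Given $\alpha\subseteq S$, define a labelled set by $\tilde\alpha_j=\{\varphi_j(a^*):a\in\alpha\cap U_j\}$. Fix $x\in K$, and suppose that $a\in\alpha$ satisfies $c(x,a)\le Rh^2$. As $h\to0$, such a point approaches the finite set $\Pi(x)$, so it lies in some $U_j$, near $p\in\Pi(x)\cap C_j$. The form $q_{x,p}$ is positive definite, so $\omega(x)>0$, and \eqref{lower} gives $w=a-p=O(h)$. Since $O_j$ is tangent to $T_p$ at $p$, we have $a^*=p+\tau w+o(h)$. Using \eqref{lower} again,
\[
q_j\big(\varphi_j(a^*)-y(x)\big)=q_{x,p}(\tau w)+o(h^2)\le c(x,a)+o(h^2).
\]
Therefore
\[
\min\{R,\,h^{-2}\theta_x(y(x),\tilde\alpha)\}\le\min\{R,\,h^{-2}c(x,\alpha)\}+o(1).
\]
Also $\card\tilde\alpha\le\card\alpha$. Applying this to almost minimizing sets and using bounded convergence, we get $\Phi_h^R(\nu_K)\le F_h^R+o(1)$.

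Conversely, let $\tilde\alpha$ be a labelled set. For each $z\in\tilde\alpha_j$, choose $a\in S\cap O_j$ with
\[
|\varphi_j(a)-z|\le d\big(z,\varphi_j(S\cap O_j)\big)+h^2,
\]
and let $\alpha$ be the set of chosen points. Fix $x\in K$ and $p\in\Pi(x)\cap C_j$, and suppose that $q_j(z-y(x))\le Rh^2$. Then $z-y(x)=O(h)$. By Lemma~\ref{regular}(2), $y(x)$ is a density point of $\varphi_j(S\cap O_j)$, so $\varphi_j(a)-z=o(h)$. Now \eqref{equal} gives $c(x,a)=q_j(z-y(x))+o(h^2)$. Bounded convergence yields $F_h^R\le\Phi_h^R(\nu_K)+o(1)$.
\end{proof}

Among the null Borel sets $N\subseteq S$ containing $N_0$, fix one that maximizes $P(\Omega_N)$. It exists because countable unions of null sets are null. Let $\Omega_0$ be a Borel subset of $\Omega\setminus(\Omega_N\cup\Omega_{\deg})$, of the same measure, on which $\Pi(x)\subseteq A$. By Proposition~\ref{negl}, the complement of $\Omega_0$ is negligible. By maximality,
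\begin{equation}\label{maximal}
P(\Omega_0\cap\Omega_{N'})=0\qquad\text{for every null Borel set }N'\subseteq S .
\end{equation}
For $x\in\Omega_0$, every form $q_{x,p}$ is positive definite. By \eqref{lower}, the compact set $\Pi(x)$ is then discrete, and hence finite.

The next proposition is where codimension one is used to handle the medial axis.

\begin{prop}\label{exhaust}
For every $\eta>0$ there is a charted set $K\subseteq\Omega_0$ with $P(\Omega_0\setminus K)<\eta$.
\end{prop}

\begin{proof}
We may remove sets of probability zero from $\Omega_0$. If $P(\Med(S))=0$, remove $\Med(S)$, put $Y=\Omega_0$, and go to Step~3. Otherwise $m=k-1$.

\textit{Step 1: the nearest points are paired by diffeomorphisms.} By \eqref{ce} and \eqref{lower}, every pair $(x,p)$ with $x\in\Omega_0$ and $p\in\Pi(x)$ satisfies, for some integer $j$,
\[
e(x,a)\ge|a-p|^2/j\qquad\text{for all }a\in S\cap B(p,1/j).
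\]
If $(x,p)$ and $(x',p')$ satisfy this with the same $j$, and $|p-p'|<1/j$, then \eqref{id2} gives $|p-p'|\le j|x-x'|$. Hence all these pairs lie on the graphs of countably many Lipschitz maps from $\R^k$ to $\R^k$.

The subdifferential of the convex function $(|x|^2-\delta(x)^2)/2$ at $x$ contains $\Pi(x)$, and three points of a sphere are never collinear. By Fact~\ref{facts}(b), the points with at least three nearest points lie in countably many Lipschitz images of $\R^{m-1}$. The nearest points of those in $\Omega_0$ therefore form a null set. By \eqref{maximal}, we may assume that every $x\in\Omega_2:=\Omega_0\cap\Med(S)$ has exactly two nearest points $p,p'$. By Fact~\ref{facts}(b) again, these pairs are values of countably many Lipschitz maps $t\mapsto(f_1(t),f_2(t))$ defined on $\R^m$.

Give each $M_i$ a countable atlas of charts that are restrictions of linear projections. Fix $(f_1,f_2)$, indices $i,i'$, and charts $\chi,\chi'$ of $M_i,M_{i'}$. Consider the parameters $t$ for which $f_1(t)\in A_i$ and $f_2(t)\in A_{i'}$ lie in the domains of these charts. By Fact~\ref{facts}(c), outside a Lebesgue null set of $t$, the map $(\chi\circ f_1,\chi'\circ f_2)$ agrees with one of countably many pairs $(u_1,u_2)$ of $C^1$ maps. The exceptional parameters have a null image under $f_1$. By the area formula, the parameters at which $u_l$ has zero Jacobian have a null image under $f_l$, for $l=1,2$. By \eqref{maximal}, all the corresponding points $x$ may be removed.

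At the remaining parameters, the inverse function theorem gives a local diffeomorphism $(\chi')^{-1}\circ u_2\circ u_1^{-1}\circ\chi$ that takes $p$ to $p'$. We thus obtain a countable family $\Psi$ of $C^1$ diffeomorphisms between open subsets of the manifolds $M_i$, closed under inversion, with the following property. If $x\in\Omega_2$ has nearest points $p\in A_i$ and $p'\in A_{i'}$, then $p'=\psi(p)$ for some $\psi\in\Psi$ from an open subset of $M_i$ to one of $M_{i'}$.

\textit{Step 2: cutting the chains.} Join two distinct points of $\Omega_2$ by an edge if they have a common nearest point. This is a Borel graph. If $p\in A\cap\Pi(x)$, then $x$ lies on the normal line at $p$, and every point strictly between $p$ and $x$ has $p$ as its only nearest point. So $p$ is a nearest point of at most one element of $\Omega_2$ on each of its two normal rays. Consequently, every vertex has degree at most two.

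Fix an integer $L>2/\eta$. By Fact~\ref{facts}(e), there is a Borel set $W\subseteq\Omega_2$ that is maximal among the sets whose points are at graph distance more than $2L$ from each other. For $0\le j<L$, let $W_j$ be the set of vertices at distance exactly $j$ from $W$. These sets are disjoint, so one of them has $P(W_j)\le1/L$.

Every simple path $x_{-3L},\dots,x_{3L}$ meets this $W_j$. Indeed, $x_0$ is within distance $2L$ of $W$ and the degrees are at most two, so $x_i\in W$ for some $|i|\le2L$. Then $x_{i+j}$ is at distance $j$ from $x_i$, and at distance more than $2L-j>j$ from the rest of $W$. It follows that the components left after deleting $W_j$ have at most $6L$ vertices. Put $Y=\Omega_0\setminus W_j$.

\textit{Step 3: common coordinates.} Link two points of $\bigcup_{x\in Y}\Pi(x)$ if they are the two nearest points of one $x\in Y$, and call the resulting components clusters. The clusters are finite by Step~2. If the medial axis was removed, they are single points. For $x\in Y$, list the cluster containing $\Pi(x)$ in lexicographic order as $p_1(x),p_2(x),\dots$. These are Borel functions of $x$, since the relations involved have finite sections.

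Consider one cluster, with $p_j\in A_{i_j}$. Take a chart $\chi$ of $M_{i_1}$ at $p_1$ from a fixed countable atlas. For each $j$, follow a path of links from $p_j$ to $p_1$, compose the corresponding members of $\Psi$, and then apply $\chi$. This gives a chart $\varphi_j$ of $M_{i_j}$ at $p_j$ with
\[
\varphi_j(p_j)=\chi(p_1)\qquad\text{for all }j .
\]
Only countably many finite lists $(i_j,\varphi_j)_j$ can arise. Enumerate them, and define the type of a cluster to be the first list, of the right length, for which $p_j\in A_{i_j}$ and the values $\varphi_j(p_j)$ are defined and equal. This divides $Y$ into Borel sets $Y_t$, according to the type $t$ of the cluster.

By Lusin's theorem and Proposition~\ref{negl}(1), we can choose finitely many tame sets $K_t\subseteq Y_t$, whose union $K$ satisfies $P(Y\setminus K)<\eta/2$, such that each $p_j$ is continuous on $K_t$. We can also arrange that the positive definite forms in Definition~\ref{charted}(2) obey common bounds $b^{-1}$ and $b$. The compact sets $C_{t,j}=p_j(K_t)$ are pairwise disjoint, because a point belongs to only one cluster and has only one position in it. With these sets and the charts of their types, $K$ is charted.
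\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
Choose charted sets $K_l\subseteq\Omega_0$ with $P(\Omega_0\setminus K_l)<2^{-l}$. By Proposition~\ref{transfer}, the limits $F_l=\lim_{h\to0}F_h(P|_{K_l})$ exist. The complement of $\Omega_0$ is negligible, so \eqref{subadd} gives
\[
F_l\le\liminf_{h\to0}F_h(P)\le\oF(P)\le F_l+\oF(P|_{\Omega_0\setminus K_l}).
\]
The last term tends to zero by Proposition~\ref{negl}(2). Hence $F_h(P)$ converges to the finite number $\lim_lF_l$. By Lemma~\ref{tauber}, $Q$ exists, and
\begin{equation}\label{QF}
\kappa\,Q^\gamma=\lim_{l\to\infty}F_l .\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{value}]
(1) By \eqref{maximal}, the stated condition is equivalent to $P(\Omega_0)=0$, and in that case $Q=0$. Otherwise, take a charted set $K\subseteq\Omega_0$ with $P(K)>0$. If $Z\subseteq\R^m$ is a Lebesgue null Borel set and $y(x)\in Z$, then $x$ has a nearest point in the null set $\bigcup_jC_j\cap\varphi_j^{-1}(Z)$. By \eqref{maximal}, the $\R^m$-marginal of $\nu_K$ is absolutely continuous. So $\lambda_y\neq0$ on a set of positive measure, and $Q>0$ by Lemma~\ref{gprop} and Proposition~\ref{transfer}.

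(2) For a measurable set $Y$, define $\lambda_p^Y$ in the same way as $\lambda_p$, with $P|_Y$ in place of $P$. In the present case, each point of $K_l$ has one nearest point. We can therefore translate the charts separately so that the compact sets $\varphi_j(C_j)$ are disjoint. Then only one label occurs over each $y$.

If $y=\varphi_j(p)$, then $\lambda_y$ is the image of $\lambda_p^{K_l}$ under $q\mapsto q\circ D\varphi_j(p)^{-1}$, divided by $|\det D\varphi_j(p)|$. Linear isomorphisms preserve parallelepipeds, so the definition of $g$ and \eqref{gG} give
\[
g(\lambda_y)=|\det D\varphi_j(p)|^{-1}\,\kappa\,G(\lambda_p^{K_l})^\gamma .
\]
Changing variables, we obtain $F_l=\kappa\int_AG(\lambda_p^{K_l})^\gamma\,d\HH^m$.

The part of $P$ on $\Omega_N$ projects into a null set, and the part on $\Omega_{\deg}$ gives only degenerate forms. Hence $G(\lambda_p)=G(\lambda_p^{\Omega_0})$ almost everywhere. Since $\sum_lP(\Omega_0\setminus K_l)<\infty$, for almost every $p$ the measures $\lambda_p^{K_l}\le\lambda_p^{\Omega_0}$ converge to $\lambda_p^{\Omega_0}$ in total variation. On each compact set of positive definite forms, $G$ is continuous along this sequence, by the subadditivity and the first bound in Lemma~\ref{gprop}. Taking the supremum over these compact sets gives $G(\lambda_p^{K_l})\to G(\lambda_p)$. As $G(\lambda_p^{K_l})\le G(\lambda_p)$, Fatou's lemma and \eqref{QF} prove the formula.

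(3) Let $\sigma$ be the measure $G(\lambda_p)^\gamma\,d\HH^m$ on $A$, and let $U\subseteq\R^k$ be open with $\sigma(\partial U)=0$. Take compact sets $K',K''\subseteq\supp P\setminus\Med(S)$ with $\pi(K')\subseteq U$ and $\pi(K'')\cap\overline U=\emptyset$. The functions $d(\cdot,\alpha_n)-\delta$ are $2$-Lipschitz and tend to zero in probability. So they tend to zero uniformly on $K'\cup K''$. By compactness, for large $n$ the elements of $\alpha_n$ nearest to points of $K'$ lie in $U$, and those nearest to points of $K''$ lie outside $U$. With $n'=\card(\alpha_n\cap U)$, it follows that
\[
E_n(P)\ge E_{n'}(P|_{K'})+E_{n-n'}(P|_{K''}),
\]
where a term is omitted if its compact set is empty.

Theorem~\ref{main} and part (2) apply to restrictions of $P$. Let $s$ be a limit point of $n'/n$. Multiply by $n^{2/m}$ and pass to the limit. Then let $K'$ and $K''$ exhaust $\pi^{-1}(U)$ and $\pi^{-1}(\R^k\setminus\overline U)$ in measure, using Proposition~\ref{negl}(2). With the convention $0\cdot\infty=0$, we get
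\[
\sigma(A)^{1+2/m}\ge\sigma(U)^{1+2/m}s^{-2/m}+\sigma(A\setminus U)^{1+2/m}(1-s)^{-2/m}.
\]
By H\"older's inequality, the right side is larger than the left unless $s=\sigma(U)/\sigma(A)$. Thus $n'/n\to\sigma(U)/\sigma(A)$ for every such $U$, including $U=\R^k$. This is the claimed weak convergence.
\end{proof}

\section{Constrained quantization when the optimal elements lie on two line segments}\label{segments}

Here $r=2$. We begin with a plane example in which mass on the medial axis changes the coefficient.

\begin{exam}\label{parallel}
Let $S=[0,1]\times\{-1,1\}$, and let $P$ be uniform on $[0,1]\times\{-2,0,2\}$. For $n\ge2$, an optimal set meets both segments of $S$. Let $\alpha_1,\alpha_2\subseteq[0,1]$ be the sets of its abscissas on them. Let $\xi$ be uniform on $[0,1]$, and put $U=n\,d(\xi,\alpha_1)$ and $V=n\,d(\xi,\alpha_2)$. Then
\begin{equation}\label{three}
3n^2(V_n-V_\infty)=\inf\ \mathbb E\big[U^2+V^2+\min\{U,V\}^2\big],
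\end{equation}
the infimum being over nonempty sets with $\card\alpha_1+\card\alpha_2\le n$.

The best $j$ points for $[0,1]$ give mean square error $1/(12j^2)$. So $\mathbb E[U^2+V^2]\ge\frac23$ and $\mathbb E\min\{U,V\}^2\ge\frac1{12}$. Both bounds are attained asymptotically when $n$ equally spaced points are placed alternately on the two segments. Hence $Q=\frac14$.

Suppose instead that we send a fraction $t(s)$ of the mass at $(s,0)$ to the upper segment and the rest to the lower one, and use the formula of Theorem~\ref{value}(2). By concavity, the result is
\[
\frac1{36}\Big(\int_0^1\big[(1+t(s))^{1/3}+(2-t(s))^{1/3}\big]ds\Big)^3\ge\frac{(1+2^{1/3})^3}{36}>0.32 .
\]
So no assignment of nearest points gives the true coefficient.
\end{exam}

In $\R^3$, the two abscissas in this example can be given any joint law.

\begin{proof}[Proof of Theorem~\ref{counter}]
Let
\[
S=\{(s,0,1):0\le s\le1\}\cup\{(0,t,-1):0\le t\le1\}.
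\]
Define uniform random variables $\xi,\zeta$ on $[0,1]$ through their binary digits. The pairs of $i$th digits are independent for different $i$. The two $i$th digits are equal fair bits if $4^j<i\le4^{j+1}$ for some even $j\ge0$, and they are independent fair bits otherwise. Let $P$ be the average of the laws of
\[
(\xi,0,2),\qquad(0,\zeta,-2),\qquad x=\big(\xi,\ \zeta,\ (\zeta^2-\xi^2)/4\big).
\]
Its support is compact and misses $S$. The point $x$ is equidistant from the two segments, and
\[
e(x,(s,0,1))=(\xi-s)^2,\qquad e(x,(0,t,-1))=(\zeta-t)^2 .
\]
For each of the first two points, $e$ is at most $1$ on the nearer segment and at least $8$ on the other. Thus \eqref{three} holds for $n\ge2$, now with $U=n\,d(\xi,\alpha_1)$ and $V=n\,d(\zeta,\alpha_2)$. Its right side is at least $\frac23$. It is bounded in $n$, as equally spaced points show.

Take $\ell=2^{-4^j}$ and $n=\ell^{-2}$. Changing the digits after position $4^{j+1}$ changes $U$ and $V$ by at most $1/n$. By Minkowski's inequality, it changes the right side of \eqref{three} by $o(1)$ as $j\to\infty$. So we may assume that all digits after position $4^j$ follow the rule of the block $4^j<i\le4^{j+1}$.

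\textit{Case 1: $j$ is even.} Then $\zeta-\xi\in\ell\mathbb Z\subseteq(2/n)\mathbb Z$. Take
\[
\alpha_1=\{(2i+\tfrac12)/n:0\le i<n/2\},\qquad\alpha_2=\{(2i+\tfrac32)/n:0\le i<n/2\}.
\]
Then $U,V\le\frac32$. Outside an event of probability $O(1/n)$, $U$ equals $d(n\xi,2\mathbb Z+\frac12)$, which is uniform on $[0,1]$, and $V=1-U$. So the right side of \eqref{three} is at most $\frac13+\frac13+\frac1{12}+o(1)=\frac34+o(1)$.

\textit{Case 2: $j$ is odd.} Given the first $4^j$ digits, $\xi$ and $\zeta$ are independent and uniform on dyadic intervals $I_1$ and $I_2$ of length $\ell$. For any admissible $\alpha_1,\alpha_2$, put
\[
a_i=\frac{\card(\alpha_i\cap I_i)+2}{n\ell},\qquad\text{so that}\qquad\mathbb E[a_1+a_2]\le1+\frac4{n\ell}.
\]
The conditional probabilities of $U>u$ and $V>u$ are at least $(1-2a_1u)_+$ and $(1-2a_2u)_+$. Hence the conditional expectation of $U^2+V^2+\min\{U,V\}^2$ is at least
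\[
\phi(a_1,a_2)=\frac1{12a_1^2}+\frac1{12a_2^2}+\int_0^\infty2u\,(1-2a_1u)_+(1-2a_2u)_+\,du .
\]
The function $\phi$ is continuous and homogeneous of degree $-2$. On the open segment $a_1+a_2=1$, $a_i>0$, the first two terms add up to at least $\frac23$. The integral there is strictly larger than $\int_0^\infty2u(1-2u)_+\,du=\frac1{12}$. Since $\phi$ tends to infinity at both ends of the segment, its minimum $\phi_0$ on the segment exceeds $\frac34$. By Jensen's inequality, the right side of \eqref{three} is at least $\phi_0(1+4/(n\ell))^{-2}-o(1)$, which tends to $\phi_0$.

The two cases give
\[
\liminf_nn^2(V_n-V_\infty)\le\tfrac14<\tfrac13\phi_0\le\limsup_nn^2(V_n-V_\infty).\qedhere
\]
\end{proof}

\section{Quantization dimensions and quantization coefficients}\label{dims}

The following corollary is immediate from Theorem~\ref{main}.

\begin{cor}\label{dimension}
Assume \textup{(H1)} or \textup{(H2)}. The $(rm/2)$-dimensional constrained quantization coefficient exists and equals $Q$. If $V_{n,r}>V_{\infty,r}$ for all $n$, the upper constrained quantization dimension is at most $rm/2$. If $Q>0$, the dimension exists and equals $rm/2$.
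\end{cor}

If $\lambda$ has mass $t$ at a single positive definite form $q$, a linear change of variables in \eqref{defG} gives $G(\lambda)=tZ_m(\det q)^{1/m}$. Here $Z_m$ is the quadratic quantization coefficient of the unit cube \cite[Theorem 6.2]{GL}. For $m=1$, all forms are multiples of $|v|^2$ and $Z_1=\frac1{12}$, so the formula becomes explicit.

\begin{cor}\label{plane}
Let $k=r=2$, let $S\subseteq\R^2$ be any nonempty closed set, and let $P$ be any probability measure on a rectifiable curve of finite length. Then $n^2(V_n-V_\infty)$ has a finite limit $Q$. If $P(\Med(S))=0$, then
\[
Q=\frac1{12}\Big(\int_Aw^{1/3}\,d\HH^1\Big)^3,\qquad w(p)=f(p)\Big(1-\mathbf k(p)\cdot\big(\bar x(p)-p\big)\Big),
\]
where $\mathbf k(p)$ is the curvature vector of $S$ at $p$, and $\bar x(p)$ is the conditional mean of $x$ given $\pi(x)=p$.
\end{cor}

\begin{proof}
Hypothesis (H1) holds with $P=P_2$. For a unit vector $u\in T_p$ we have $\II_p(u,u)=\mathbf k(p)$ and $G(\lambda_p)=\frac1{12}\int q(u)\,d\lambda_p(q)=\frac1{12}w(p)$. Apply Theorems~\ref{main} and~\ref{value}.
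\end{proof}

\subsection{Observations and Conclusions}
Corollary~\ref{plane} applies to each of the segment, circle and chord problems of \cite{PR}.
\begin{enumerate}
\item Let $P$ be uniform on the unit circle, and let $S$ be the concentric circle of radius $a$. Then $w=1/(2\pi a^2)$ and $Q=\pi^2a/3$. Next let $P$ be uniform on $[0,2]\times\{0\}$, and let $S=I\times\{1\}$ for a closed interval $I\subseteq[0,2]$. Then $w=\frac12$ and $Q=|I|^3/24$. The lengths $1$ and $\frac{28}{15}$ give $\frac1{24}$ and $\frac{2744}{10125}$. All three values agree with \cite[Section 6]{PR}.

\item Let $S$ be the unit circle, and let $P$ be uniform on a chord at distance $b\in(0,1)$ from the center. At the angle $t$ from the radius perpendicular to the chord, $w=b^2\sec^3t/(2\sqrt{1-b^2})$ for $|t|<\arccos b$, and $w=0$ elsewhere. Therefore
\[
Q=\frac{b^2}{3\sqrt{1-b^2}}\,\log^3\Big(\frac{1+\sqrt{1-b^2}}b\Big).
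\]
The case $b=\frac12$ is studied in \cite[Section 5]{PR} for small $n$, without asymptotics. There $Q\approx0.2198$ and $V_\infty\approx0.11983$. The values $V_\infty+Q/n^2\approx0.12326$ and $0.12254$ for $n=8$ and $n=9$ are close to the errors $0.12327$ and $0.122546$ computed in that paper.

\item For $r=2$, no distribution on a rectifiable plane curve of finite length has constrained quantization dimension greater than one with respect to a fixed closed constraint. A dimension equal to two is reported in \cite[Section 6]{PR} for $P$ uniform on $[0,2]\times\{0\}$ and $S$ on the line $y=\sqrt3\,x$. It comes from the formula for $V_n$, $n\ge3$, in \cite[Theorem 3.1 and Corollary 3.3]{PR}, which needs correction when the line is not horizontal.

In the setting of that theorem, $P$ is uniform on $[a,b]\times\{0\}$ and projects orthogonally into $S$, a segment of some slope $t$. So $e(x,a')=|\pi(x)-a'|^2$ for $a'\in S$, and $\pi_*P$ is uniform on a segment of length $(b-a)/\sqrt{1+t^2}$. Hence
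\[
V_n=\int\delta^2\,dP+\frac{(b-a)^2}{12(1+t^2)n^2}\qquad(n\ge1).
\]
The optimal sets found in \cite{PR} are unaffected. In the example, $V_n=1+1/(12n^2)$, and the dimension is one.
\end{enumerate}

\section{Future Directions}\label{future}

When $P$ charges the medial axis, we obtain $Q$ only through the limit \eqref{QF}. A closed formula is not known to us even for $m=1$, where the points chosen along a chain must be interlaced as in Example~\ref{parallel}. We have also not determined the limiting distribution of the optimal sets in this case.

The example of Theorem~\ref{counter} has a one-dimensional constraint, and it embeds in $\R^k$ for every $k\ge3$. We expect similar examples for all $m\le k-2$, but have not constructed them. Finally, our proofs use the Euclidean norm through \eqref{id1} and \eqref{id2}. It remains to be seen for which other norms and Riemannian metrics Theorem~\ref{main} holds.

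\end{document}
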